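# The Cost of Symmetry in Undiscounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich proved that a symmetric discounted stochastic game has a symmetric stationary Nash equilibrium. We measure how badly this fails without discounting, for finite games with observed actions and payoffs in $[0,1]$. Under his definitions, no nontrivial approximation bound holds for all numbers of players: there are $n$-player games in which every symmetric stationary profile lets some player, at some state, gain almost $1-2^{1-n}$ by deviating. We then consider group symmetries, let past play break the symmetry, and measure gains only at the start of the game. The optimal constant over all numbers of players is now exactly $1/e$. The upper bound holds for nonnegative total rewards and, given a common source of randomness, for all Borel payoffs, including long-run averages. All of our examples have exact asymmetric equilibria in pure stationary strategies.

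## 1 Introduction and Background

Zinkevich (n.d.) shows that in a discounted stochastic game, agents in equivalent situations can be given the same behavior without giving any of them a reason to deviate. Many tasks have no natural discount factor: a robot either reaches its goal or does not. Can identical agents still be kept close to equilibrium? In general they cannot, and this paper determines how far away they may have to be.

Suppose that two robots stand at a door. A robot that opens it receives $1/3$, and a robot that lets the other open it receives $1$. If the door stays shut forever, both receive nothing. It is an equilibrium for the first robot to open the door. Now suppose that each opens it with the same probability $p$ at every step. If $p=0$, a robot gains $1/3$ by opening the door. If $p>0$, each expects at most $2/3$ and could get $1$ by waiting. We call the gain available from deviating the *regret*.

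In larger games, the unavoidable regret depends on what we ask of the agents. Zinkevich asks that equivalent situations always be treated alike, and that play be optimal from every state. We show that the regret can then be arbitrarily close to $1$, the entire range of the payoffs.

One can ask for much less. Identical robots running the same program may act differently once their pasts differ, and we might only care whether a robot would replace its program before the game begins. We show that regret arbitrarily close to $1/e$ can still be unavoidable. We also show that no example does worse, whatever the number of players or the symmetry group. This holds for nonnegative total rewards, and it holds for arbitrary Borel payoffs if the agents share a source of randomness.

## 2 Related Work

Nash (1951) proved that finite games have equilibria invariant under their automorphisms. Zinkevich treats discounted stochastic games, including players who are symmetric in some states only. Neyman (2026, Appendix A) obtains symmetric Markov equilibria for weighted average payoffs.

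It is known that such results need continuity. Fey (2012) gives symmetric games with only asymmetric equilibria. The door game is a war of attrition, and its obstruction is not new: see the treatment of symmetric quitting and timing games by Solan and Vieille (2001) and Laraki, Solan and Vieille (2005). When symmetry is not required, Yin (2026) proves that arbitrarily small initial regret is possible in every stochastic game with bounded Borel payoffs. We do not use that theorem. We know of no earlier determination of the worst case under symmetry, and of no earlier upper bound below $1$ that is independent of the number of players.

Our upper bound borrows several ideas. The distribution in Lemma 1 is a discrete form of the minimax regret pricing rule of Bergemann and Schlag (2008). Lemma 2 is in the spirit of payoff security (Reny, 1999). Lemma 4 is a symmetric version of the theorem of Alon et al. (2022), with essentially their proof. Lemma 5 adapts the use of late subgames and closed sets of plays by Ashkenazi-Golan et al. (2022) and Flesch and Solan (2022). Valuing a continuation by its best response payoffs, as we do in Section 8, also appears in Yin (2026).

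## 3 Stochastic Games

**Definition 1** *A **stochastic game** has players $1,\dots,n$, a finite set of states $\mathcal S$, finite action sets $\mathcal A_i(s)$, and transition probabilities $T(s,a,s')$. A **history** of length $|h|=t$ is a sequence $h=(s_0,a_0,\dots,s_t)$ of states and joint actions whose transitions have positive probability. A **play** is an infinite such sequence, and $h_t$ denotes its prefix of length $t$. Player $i$ has a Borel **payoff** $u_i$ from plays to $[0,1]$. The game is **positive** if $u_i=\sum_t R_i(s_t,a_t)$ for reward functions $R_i\ge0$.*

Thus a positive game uses Zinkevich's value with discount factor $\gamma=1$. The upper or lower long-run average of rewards in $[0,1]$ is another example of a Borel payoff.

**Definition 2** *A **strategy** gives the probability $\sigma_i(h,a)$ that player $i$ takes action $a$ after history $h$. It is **stationary** if it depends only on the last state. Under **common randomness**, an independent uniform signal in $[0,1]$ is shown to everyone before each step, and strategies may depend measurably on the signals so far.*

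We write $P_\sigma$ and $E_\sigma$ for probability and expectation under a profile $\sigma$. We write $P_{x,\sigma}$ and $E_{x,\sigma}$ when the player under discussion uses $x$ instead. The corresponding expected payoffs from $h$ are $U_i(\sigma\mid h)$ and $U_i(x,\sigma\mid h)$. We omit $h$ at the start of the game. Under common randomness, conditioning on a history includes conditioning on the earlier signals.

**Definition 3** *The **regret** of player $i$ at $h$ is $\sup_x U_i(x,\sigma\mid h)-U_i(\sigma\mid h)$. A stationary profile is a **Nash equilibrium** if all regrets are zero at every state.*

## 4 Symmetry

**Definition 4** *A **symmetry group** is a finite group $G$ acting on players, states and actions, with each $g\in G$ mapping $\mathcal A_i(s)$ onto $\mathcal A_{gi}(gs)$, such that $T(gs,ga,gs')=T(s,a,s')$ and $u_{gi}(g\omega)=u_i(\omega)$ for every play $\omega$.*

1. *A profile is **weakly symmetric** if $\sigma_{gi}(gh,ga)=\sigma_i(h,a)$ for all $g,i,h,a$.*
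2. *It is **strongly symmetric** if, in addition, $\sigma_{gi}(h,ga)=\sigma_i(h,a)$ whenever $g$ fixes the last state of $h$.*

*Under common randomness, the signals are the same on both sides of each equation.*

A weakly symmetric profile can use the past to tell two players apart, even if the present state does not distinguish them. A strongly symmetric profile cannot. For stationary profiles the two notions agree.

In our examples, $G$ consists of all permutations of the players. It preserves the rewards and leaves the names of actions unchanged. Its orbits on situations $(s,i)$, on situations with a joint action, and on situations with an individual action give three equivalence relations. These satisfy Zinkevich's Definitions 5 and 6. Indeed, an element $g$ relating two objects supplies all the required bijections, and his substitution condition 5(4) holds because equivalent actions have the same name. His symmetric profiles are then exactly our stationary symmetric ones.

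**Theorem 1** *Let $n\ge2$ and $0\le\varepsilon<1-2^{1-n}$. There is a symmetric positive $n$-player game with a pure stationary Nash equilibrium in which every strongly symmetric profile, even with common randomness, gives some player regret greater than $\varepsilon$ at some history. In particular, every symmetric stationary profile does so at some state.*

**Theorem 2** *Let $n\ge 2$. There is a symmetric positive $n$-player game with a pure stationary Nash equilibrium in which every weakly symmetric profile, even with common randomness, gives every player regret at least*
$$\frac1e-\frac{2}{\sqrt{n-1}}$$
*at the initial state.*

**Theorem 3** *Consider a stochastic game with a symmetry group, and let $\varepsilon>0$. In each of the following cases, some weakly symmetric profile gives every player regret at most $1/e+\varepsilon$ at every initial state:*

1. *The game is positive. No common randomness is used.*
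2. *The payoffs are arbitrary Borel functions into $[0,1]$, and common randomness is allowed.*

We prove Theorems 1 and 2 in Section 5. For Theorem 3, each player privately draws an aspiration level and settles for that payoff if it can be secured. Section 6 shows that this suffices in positive games. Sections 7 and 8 handle payoffs that cannot be secured in finite time.

## 5 Examples

To verify the asymmetric equilibria we use a standard test. Suppose that a stationary profile in a positive game has values $V_i(s)$, and that no action of player $i$ makes the expected reward plus next value exceed $V_i(s)$. Under any deviation, accumulated reward plus current value is then a supermartingale. Since $V_i\ge0$, the deviation earns at most $V_i(s)$.

### 5.1 The minefield

Choose $\alpha\in(0,1-\varepsilon)$. Then choose $K$ so large that $\beta=(1-\alpha)^K$ satisfies $1-2^{1-n}-2\beta>\varepsilon$.

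Two robots are crossing a minefield while others wait in line. A *pair state* $(\{i,j\},L,c)$ consists of the pair, a queue $L$ of distinct other players, and the number $c\in\{1,\dots,K\}$ of steps remaining. Only $i$ and $j$ have a choice, and each either *waits* or *steps*. If both wait, the state is unchanged. Otherwise a *leader* is drawn uniformly from those who stepped, and one of two things happens.

- With probability $1-\alpha$, the counter $c$ decreases by one. If it reaches zero, both members of the pair receive $1$ and the game ends.
- With probability $\alpha$, the leader is eliminated. If $L$ is empty, the survivor receives $1$ and the game ends. Otherwise the first player of $L$ leaves the queue to join the survivor, and $c$ is reset to $K$.

Formally, rewards are paid in additional states that lead to an absorbing state with no rewards. The game uses Zinkevich's observation that players may be symmetric in some states only: a robot from the queue becomes symmetric with the survivor when they are paired.

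Let the lower-numbered member of each pair step and the other wait. If the first waits instead, the state is unchanged. If the second steps, the only effect is to replace some eliminations of its partner by eliminations of itself. By the test above, this is a Nash equilibrium.

*Proof of Theorem 1.* Suppose that a strongly symmetric $\sigma$ has regret at most $\varepsilon$ at every history. The two members of a pair always step with the same probability. Starting from a history ending at a pair state, let $p_0,p_1,\dots$ be these probabilities along the continuation in which both keep waiting. Call the state *live* if $\prod_t(1-p_t)=0$ almost surely from every such history. A live state is left almost surely, even if one member of the pair always waits.

We show that every pair state is live, by lexicographic induction on $(|L|,c)$. Suppose that all states smaller than $s$ are live. Consider a member of the pair who steps now and waits forever after. It survives this step with probability at least $1-\alpha$. If it survives, it never leads again and every later pair state is left, so it receives $1$.

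Hence $\sigma$ pays this player at least $1-\alpha-\varepsilon>0$ from every history ending at $s$. The conditional probability of eventually leaving $s$ is therefore always at least $1-\alpha-\varepsilon$. By Lévy's zero-one law, $s$ is left almost surely. The probability of never leaving is $E\prod_t(1-p_t)^2$, so $s$ is live.

Now start with $|L|=n-2$ and $c=K$. A member of the first pair who always waits receives $1$. Under $\sigma$, the two members of a pair are equally likely to lead each step. Each pair therefore crosses with probability $\beta$, and otherwise each member is the survivor with probability $1/2$. To be paid, a member of the first pair must survive $n-1$ eliminations or take part in a crossing. Its payoff is at most
$$2^{1-n}+\beta\left(1+\tfrac12+\tfrac14+\cdots\right)=2^{1-n}+2\beta.$$
Its regret exceeds $\varepsilon$, a contradiction. ∎

### 5.2 The crowded room

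The state is the set $W$ of players in a room. Initially everyone is present. At each step, every player in $W$ either *stays* or *leaves* for good. A player who leaves receives $e^{-m}$, where $m=(|W|-1)/(n-1)$ is the fraction of the other players present at the start of that step. There are no other rewards.

Let the lowest-numbered player in $W$ leave and the rest stay. If that player stays instead, the state is unchanged. Any other player would get less by leaving now. So this is a Nash equilibrium.

*Proof of Theorem 2.* Let $\sigma$ be weakly symmetric. Exchanging two players who are still present fixes the history. Thus at step $t$ all of them leave with the same probability $p_t$.

Fix a player $i$, and run the game with $i$ always staying. Let $m_t$ be the fraction of the others present before step $t$, and let $\ell_t=\prod_{r<t}(1-p_r)$. Both sequences decrease, to limits $m_\infty$ and $\ell_\infty$. Staying until step $t$ and then leaving earns $E e^{-m_t}$, so the best response value is at least $Ee^{-m_\infty}$.

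At each step, also toss a coin with success probability $p_t$ that has no effect on play. Let $\tau$ be the time of the first success. Up to that time this process has the law of play under $\sigma$, with $i$ leaving at $\tau$. Therefore
$$U_i(\sigma)=E[e^{-m_\tau};\ \tau<\infty].$$

We next show that $m_t$ stays close to $\ell_t$. Put $Y_t=(m_t-\ell_t)^2+m_t/(n-1)$. Condition on the past and on the signal and coin of step $t$. Then $m_{t+1}$ has mean $(1-p_t)m_t$ and variance $m_tp_t(1-p_t)/(n-1)$. The conditional mean of $Y_{t+1}$ is thus
$$(1-p_t)^2(m_t-\ell_t)^2+\frac{(1-p_t^2)\,m_t}{n-1}\le Y_t.$$
So $Y$ is a bounded supermartingale with $Y_0=1/(n-1)$. By optional stopping and Cauchy–Schwarz, both $E|m_\tau-\ell_\tau|$ and $E|m_\infty-\ell_\infty|$ are at most $\eta=(n-1)^{-1/2}$.

Given the play and the signals, $\tau=t$ has probability $\ell_t-\ell_{t+1}$. Since $e^{-x}$ is decreasing and $1$-Lipschitz on $[0,1]$,
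$$
\begin{aligned}
U_i(\sigma)&\le E\sum_t(\ell_t-\ell_{t+1})e^{-\ell_t}+\eta\\
&\le E\int_{\ell_\infty}^1e^{-x}\,dx+\eta\\
&\le Ee^{-m_\infty}-\frac1e+2\eta.
\end{aligned}
$$
This proves the bound. ∎

These examples also limit what can be achieved with discounting. In a positive game, discounted payoffs increase to total payoffs as $\gamma\to1$. Hence no single symmetric profile of the relevant kind can beat these bounds for all $\gamma$ close to $1$.

## 6 Aspiration Levels

For Theorem 3, fix an initial state $s_0$ and replace $G$ by the subgroup fixing it. A solution from $s_0$ is carried by the original group to the other states in its orbit, and different orbits can be treated separately. From now on, "symmetric" means weakly symmetric.

We represent strategies by *plans*, as in the sequence form (von Stengel, 1996). The plan of player $i$ assigns to $(h,a)$ the product of the probabilities of $i$'s own actions along $h$ and of $a$ at $h$. Let $X_i(h)$ be the set of plans for the game starting at $h$, and let $X$ be the set of symmetric profiles of plans from $s_0$. Plans do not use the signals.

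These sets are convex, compact and metrizable in the product topology. A convex combination of plans is equivalent to a private lottery among them, so payoffs are affine in a player's own plan. The probability of a history is a product of plan coordinates and transition probabilities. Thus the expectation of any function of $h_t$ is continuous in the plans.

We use the fixed point theorem of Fan (1952) and Glicksberg (1952): *a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself, with closed graph and nonempty convex values, has a fixed point.*

For a positive integer $k$, the set of aspiration levels is $\Theta=\{e^{-1/k},e^{-2/k},\dots,e^{-1}\}$.

**Lemma 1** *For every $M\in[0,1]$,*
$$\frac1k\sum_{\theta\in\Theta,\ \theta<M}\theta\ \ge\ M-\frac1e-\frac1k.$$

*Proof.* If the sum is empty, then $M\le1/e$. Otherwise let $e^{-j/k}$ be its largest term. The left side is at least $\int_{j/k}^1e^{-x}dx=e^{-j/k}-1/e$, and $M\le e^{-(j-1)/k}\le e^{-j/k}+1/k$. ∎

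**Definition 5** *Let $D\subseteq X$ be compact and convex. A function on $D$ is **securable** by $i$ from $h$ if it is a supremum of continuous functions $\varphi$, for each of which there is a continuous $F:D\to X_i(h)$ with $U_i(F(\sigma),\sigma\mid h)\ge\varphi(\sigma)$ for all $\sigma\in D$.*

**Lemma 2** *For $(i,h)$ in a $G$-invariant set of pairs, let $w_i(h;\cdot)$ be securable by $i$ from $h$, with $w_{gi}(gh;\cdot)=w_i(h;\cdot)$. For every $\theta$ there is a correspondence $\Psi_\theta$ from $D$ to symmetric families of plans $x_{i,h}\in X_i(h)$, with closed graph and nonempty convex values, such that every $x\in\Psi_\theta(\sigma)$ satisfies*
$$w_i(h;\sigma)>\theta\quad\Longrightarrow\quad U_i(x_{i,h},\sigma\mid h)\ge\theta.$$

*Proof.* The set $O_{i,h}=\{\sigma:w_i(h;\sigma)>\theta\}$ is the union of the open sets $\{\varphi>\theta\}$. Combine the corresponding maps $F$ using a locally finite partition of unity. This gives a continuous map $F_{i,h}$ on $O_{i,h}$ that earns at least $\theta$. Replace it by $|G|^{-1}\sum_g g^{-1}F_{gi,gh}$. The family is now symmetric, and the guarantee is preserved because $\sigma$ is symmetric.

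Let $\Psi_\theta(\sigma)$ consist of the symmetric families with $x_{i,h}=F_{i,h}(\sigma)$ whenever $\sigma\in O_{i,h}$. This set is convex. It is nonempty, since the other coordinates can play uniformly at random. The graph is closed because each $O_{i,h}$ is open and $F_{i,h}$ is continuous on it. ∎

*Proof of Theorem 3, part 1.* Take $D=X$, and let $w_i(s_0;\sigma)$ be the best response value of $i$. By monotone convergence, it is the supremum, over fixed plans $x$ and times $t$, of the expected reward that $x$ collects before $t$. So it is securable, using constant maps $F$.

The correspondence $\sigma\mapsto\frac1k\sum_{\theta\in\Theta}\Psi_\theta(\sigma)$ has a fixed point $\sigma$. By Lemmas 2 and 1,
$$U_i(\sigma)\ge\frac1k\sum_{\theta<w_i(s_0;\sigma)}\theta\ge w_i(s_0;\sigma)-\frac1e-\frac1k.$$
Take $k\ge1/\varepsilon$. ∎

## 7 Symmetric Punishments

With general payoffs, the best response value need not be securable. We will use punishments to ensure that, late in the game, a deviator can obtain little more than the larger of its current payoff and what it can secure.

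Fix $0<\delta<1/2$. Let $\upsilon\in X$ be the profile that plays uniformly at random, and let $D=\delta\upsilon+(1-\delta)X$. On $D$, the action probabilities at each history are positive and continuous. Write $G_h$ for the subgroup fixing $h$.

We use the theorem of Martin (1998) and Maitra and Sudderth (1998): *a two-player zero-sum stochastic game with countably many states, finite action sets, observed actions and a bounded Borel payoff has a value.*

**Lemma 3** *There are numbers $v_i(h)\in[0,1]$, with $v_{gi}(gh)=v_i(h)$, such that:*

1. *Some continuous $Q_{i,h}:D\to X_i(h)$ satisfies $U_i(Q_{i,h}(\sigma),\sigma\mid h)\ge v_i(h)$ for all $\sigma\in D$.*
2. *If $G_h$ fixes $i$, then some $G_h$-symmetric profile from $h$, with common randomness, holds the best response value of $i$ to at most $v_i(h)+\delta$.*

*Proof.* At each history $h'$, consider the tuples of mixed actions, one for each player, that are fixed by $G_{h'}$. Choose a finite ordered subset $\mathcal N(h')$ such that every such tuple is at distance less than $r(h')=\delta2^{-|h'|}/6$ from a member. Here distance is total variation between distributions of joint actions. Make this choice at one history in each orbit and transport it by $G$. This is well defined, because $G_{h'}$ fixes each member.

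Consider the following zero-sum game from $h$. At history $h'$, a minimizer announces $\nu\in\mathcal N(h')$. Player $i$ then chooses an action. The other actions are drawn from $\nu$, and the next state is drawn from $T$. The payoff is $u_i$. Let $\bar v_i(h)$ be the value, and set $v_i(h)=\max(0,\bar v_i(h)-2\delta/3)$.

For part 1, fix a $\delta/3$-optimal strategy of $i$ in this game. Against $\sigma$, player $i$ privately draws an imaginary announcement at each $h'$, with probabilities proportional to $(r(h')-\operatorname{dist}(\nu,\sigma(h')))^+$. It responds as the fixed strategy would. The resulting plan is continuous in $\sigma$. The real game and the zero-sum game with these announcements can be coupled to differ with probability at most $\sum_t\delta2^{-t}/6=\delta/3$. So the plan earns at least $v_i(h)$.

For part 2, average the plan of a $\delta/3$-optimal strategy of the minimizer over $G_h$. Since $G_h$ fixes $i$, the result is invariant and still $\delta/3$-optimal. Let the common signal select each announcement by inverting its distribution function in the order on $\mathcal N(h')$, and let the players follow the announcement. This profile is $G_h$-symmetric. It holds $i$ to $\bar v_i(h)+\delta/3\le v_i(h)+\delta$. ∎

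For $\sigma\in D$ and $t\ge|h|$, define
$$w_i^t(h;\sigma)=\max_{x,\tau}E_{x,\sigma}[v_i(h_\tau)\mid h],\qquad w_i(h;\sigma)=\sup_t w_i^t(h;\sigma).$$
The maximum is over pure strategies $x$ and stopping times $|h|\le\tau\le t$. There are effectively finitely many choices, so $w_i^t$ is continuous in $\sigma$. It is also nondecreasing in $t$. Following $x$ until $\tau$ and then using $Q_{i,h_\tau}(\sigma)$ shows that $w_i(h;\cdot)$ is securable.

We usually suppress $\sigma$. Clearly $w_i\ge v_i$. Moreover, $w_i(h)$ is at least the expected value of $w_i$ at the next history, for every action of $i$. Thus $w_i(h_t)$ is a bounded supermartingale under every strategy of $i$ against $\sigma$. Define, on plays,
$$M_i=\max\Big(u_i,\ \liminf_t w_i(h_t)\Big).$$

**Lemma 4** *Let $\sigma\in X$. Let $H$ be a $G$-invariant set of histories, none a prefix of another, that is reached with probability at most $\kappa$ under $\sigma$. There is a rule that blames at most one player at each $h\in H$, commutes with $G$, and satisfies, for every player $i$ and plan $x$ of $i$,*
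$$P_{x,\sigma}(H\text{ is reached and }i\text{ is not blamed})\le2n^2\sqrt\kappa.$$

*Proof.* Fix a plan $x_i$ for each player. Let $P_i$ be the law when only $i$ deviates to it, and $P_{ij}$ the law when both $i$ and $j$ deviate. The product formula gives $P_i(h)P_j(h)=P_\sigma(h)P_{ij}(h)$ for $i\ne j$. By Cauchy–Schwarz, $\sum_{h\in H}\min(P_i(h),P_j(h))\le\sqrt\kappa$.

For a family $\lambda$ of distributions $\lambda(h)$ on the players, set
$$\Lambda(\lambda,x)=\sum_i\sum_{h\in H}P_i(h)(1-\lambda_i(h)).$$
For fixed $x$, choosing at each $h$ a player who maximizes $P_i(h)$ gives $\Lambda\le n^2\sqrt\kappa$. The function $\Lambda$ is affine in each argument and continuous in $\lambda$, which ranges over a compact convex set. Under these conditions $\min_\lambda\sup_x\Lambda=\sup_x\min_\lambda\Lambda$ (Fan, 1953). So one $\lambda$ achieves the bound for all $x$.

Averaging this $\lambda$ over $G$ preserves the bound. Blame $i$ when $\lambda_i(h)>1/2$. If $i$ is not blamed, then $1-\lambda_i(h)\ge1/2$, and the claim follows. ∎

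A player blamed at $h$ is fixed by $G_h$, so Lemma 3 supplies a punishment for that player.

**Lemma 5** *For every $\sigma\in D$ there are a time $N$ and a symmetric family of continuation profiles with common randomness, one for each history of length $N$, whose payoffs $f_i(h)$ and best response values $b_i(h)$ satisfy, for all $i$,*
$$E_\sigma f_i(h_N)\ge U_i(\sigma)-\delta^2,\qquad E_\sigma\big(b_i(h_N)-M_i-\delta\big)^+\le\delta^2.$$

*Proof.* Choose $\kappa>0$ with $4\kappa+2n^2\sqrt\kappa\le\delta^2$. Almost surely under $\sigma$, we have $U_i(\sigma\mid h_t)\to u_i$, and $w_i(h_t)$ converges. So for large $N$, with probability greater than $1-\kappa$,
$$|u_i-U_i(\sigma\mid h_N)|\le\kappa\quad\text{and}\quad|w_i(h_t)-w_i(h_N)|\le\kappa\qquad\text{for all }i\text{ and }t\ge N.$$
This event is $G$-invariant. By regularity, it contains a closed set $C$ of probability greater than $1-\kappa$. Replacing $C$ by the union of its translates makes it invariant.

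Sound an *alarm* at the first time $\tau\ge N$ at which the history has no extension in $C$. Since $C$ is closed, the alarm sounds exactly on the plays outside $C$. Apply Lemma 4 to the alarm histories.

The continuation profiles follow $\sigma$ unless an alarm sounds and someone is blamed. In that case they switch to the punishment of that player. We choose punishments at one history in each orbit and transport them by $G$. Expected payoffs change by at most $\kappa$, which gives the first inequality.

Now let $i$ deviate from a history $h$ of length $N$. Let $p$ be the probability of no alarm. Let $d_i(h)$ be the supremum, over all deviations from $h$, of the probability of an alarm at which $i$ is not blamed. The deviation earns at most
$$p\,\big(U_i(\sigma\mid h)+\kappa\big)+E[v_i(h_\tau);\tau<\infty]+\delta+d_i(h).$$
Stopping the supermartingale $w_i(h_t)$ at the alarm gives
$$w_i(h)\ge E[v_i(h_\tau);\tau<\infty]+p\,(w_i(h)-\kappa).$$
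Combining the two,
$$b_i(h)\le\max\big(U_i(\sigma\mid h),w_i(h)\big)+2\kappa+\delta+d_i(h).$$
On $C$, the maximum at $h=h_N$ is at most $M_i+\kappa$. Lemma 4, applied to deviations that begin at time $N$, gives $E_\sigma d_i(h_N)\le2n^2\sqrt\kappa$. The plays outside $C$ contribute at most $\kappa$. The second expectation is therefore at most $4\kappa+2n^2\sqrt\kappa\le\delta^2$. ∎

## 8 A Symmetric Fixed Point

A player with aspiration $\theta$ will follow a base plan and gradually switch to plans that secure $\theta$. The difficulty is that the condition $w_i(h)>\theta$ is discontinuous in $\sigma$, and switching where it fails may earn nothing. We therefore risk only a small probability at a time, and renew that allowance whenever a longer lookahead confirms that an earlier switch was safe.

**Lemma 6** *For each $i$ and $\theta$ there are numbers $q(h)\ge0$, continuous in $\sigma\in D$ and symmetric in $(i,h)$, such that along every play:*

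1. *$\sum_tq(h_t)\le1$, with equality if $w_i(h_t)>\theta$ for all large $t$.*
2. *The sum of $q(h_t)$ over the times with $w_i(h_t)\le\theta$ is at most $\delta$.*

*Proof.* Let $\chi^t(h)=\min(1,\,t\,(w_i^t(h)-\theta)^+)$. This is continuous in $\sigma$ and nondecreasing in $t$. It tends to $1$ if $w_i(h)>\theta$ and is always $0$ otherwise. With $\delta_t=\delta(1-2^{-t-1})$, define recursively
$$q(h_t)=\min\Big(1-\sum_{r<t}q(h_r),\ \ \delta_t-\sum_{r<t}q(h_r)\big(1-\chi^t(h_r)\big)\Big).$$
Continuity and symmetry are immediate. Since $\delta_t$ and $\chi^t$ are nondecreasing in $t$, induction gives
$$q(h_t)\ge0,\qquad\sum_{r\le t}q(h_r)\le1,\qquad\sum_{r\le t}q(h_r)\big(1-\chi^t(h_r)\big)\le\delta_t.$$
The last inequality proves part 2.

Suppose that $w_i(h_t)>\theta$ for all $t>t_0$, but $\sum_tq(h_t)<1$. The first entry of the minimum is then bounded away from zero. By dominated convergence, the second tends to
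$$\delta-\sum_{r\le t_0:\ w_i(h_r)\le\theta}q(h_r)\ \ge\ \delta-\delta_{t_0}>0.$$
So $q(h_t)$ does not tend to zero, although its sum is finite. This is a contradiction. ∎

*Proof of Theorem 3, part 2.* Take $k\ge1/\delta$, and apply Lemma 2 to the functions $w_i(h;\cdot)$ of Section 7. Let $Z$ be the compact convex set of tuples $z=(\sigma,y,(x^\theta)_{\theta\in\Theta})$, where $\sigma\in D$, $y\in X$, and each $x^\theta$ is a symmetric family of plans $x_{i,h}^\theta\in X_i(h)$.

Define a profile $\pi^\theta(z)\in X$ as follows. Player $i$ privately draws a uniform number in $[0,1]$. It follows $y_i$ until the first $t$ at which $\sum_{r\le t}q(h_r)$ exceeds that number, and then switches permanently to $x^\theta_{i,h_t}$. Each coordinate of this plan is continuous in $z$. Put
$$\Gamma(z)=\delta\upsilon+\delta y+\frac{1-2\delta}{k}\sum_{\theta\in\Theta}\pi^\theta(z)\ \in D.$$
Call $z$ *consistent* if $\sigma=\Gamma(z)$ and $x^\theta\in\Psi_\theta(\sigma)$ for every $\theta$. The consistent points form a compact set $Z_0$.

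*Step 1: payoffs at a consistent point.* Let $z\in Z_0$. Then
$$U_i(\pi_i^\theta,\sigma)=E_{y_i,\sigma}\Big[\sum_tq(h_t)\,U_i(x^\theta_{i,h_t},\sigma\mid h_t)+\Big(1-\sum_tq(h_t)\Big)u_i\Big].$$
The integrand is nonnegative. By Lemma 2 and Lemma 6(2), it is at least
$$\theta\sum_tq(h_t)-\delta+\Big(1-\sum_tq(h_t)\Big)u_i.$$
If $M_i>\theta$, then either $u_i>\theta$ or, by Lemma 6(1), $\sum_tq(h_t)=1$. In both cases the integrand is at least $\theta-\delta$.

By Lemma 1, the average of $U_i(\pi_i^\theta,\sigma)$ over $\Theta$ is at least $E_{y_i,\sigma}M_i-1/e-2\delta$. These plans have total weight $1-2\delta$ in $\sigma_i$, so
$$U_i(\sigma)\ge E_{y_i,\sigma}M_i-\frac1e-4\delta.$$

Now take $N,f,b$ from Lemma 5. Since $y_i$ has weight $\delta$ in $\sigma_i$, we have $P_{y_i,\sigma}\le P_\sigma/\delta$. Therefore $E_{y_i,\sigma}b_i(h_N)\le E_{y_i,\sigma}M_i+2\delta$. It follows that
$$E_{y_i,\sigma}\,b_i(h_N)-E_\sigma f_i(h_N)<\frac1e+7\delta\qquad\text{for all }i.\tag{$*$}$$

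*Step 2: choosing the base plans.* Hold $N$ and the continuation profiles fixed. Then $(*)$ involves only finitely many steps of $\sigma$ and $y$, so it defines an open subset of $Z$. By Step 1, such sets cover $Z_0$.

Choose finitely many of them, $O_1,\dots,O_m$, that cover $Z_0$, with data $(N_l,f^l,b^l)$. Let $\rho_0,\rho_1,\dots,\rho_m$ be a continuous partition of unity subordinate to $Z\setminus Z_0,O_1,\dots,O_m$. For a plan $x$ of player $i$, define
$$J_i(x;z)=\sum_{l=1}^m\rho_l(z)\,E_{x,\sigma}\,b_i^l(h_{N_l}).$$
This is jointly continuous, and affine in $x$.

Let $B(z)$ be the set of $y'\in X$ such that each $y_i'$ maximizes $J_i(\cdot\,;z)$ over $X_i(s_0)$. Averaging any tuple of maximizers over $G$ shows that $B(z)$ is nonempty. It is convex, and $B$ has a closed graph. Hence
$$z\longmapsto\{\Gamma(z)\}\times B(z)\times\prod_{\theta\in\Theta}\Psi_\theta(\sigma)$$
has a fixed point $z$. This point is consistent, so $\rho_0(z)=0$. Write $\rho_l=\rho_l(z)$. Inequality $(*)$ holds at $z$ for every $l$ with $\rho_l>0$.

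*Step 3: the profile.* A public lottery selects $l$ with probability $\rho_l$, but announces it only at time $N_l$. Precisely, if nothing has been announced before step $t$, the signal announces each $l$ with $N_l=t$ with probability $\rho_l/\sum_{l':N_{l'}\ge t}\rho_{l'}$. The players follow $\sigma$ until the announcement and the $l$-th family of continuation profiles afterwards. Each signal is split into two independent signals, one for the lottery and one for the continuations.

The lottery ignores the history, so this profile is symmetric. It pays player $i$
$$\sum_l\rho_l\,E_\sigma f_i^l(h_{N_l}).$$

Consider any deviation by $i$. Given that no announcement has yet occurred, the signals carry no further information about $l$. They act as private randomization, so the deviator's behavior before the announcement is described by one plan $x$ that does not depend on $l$. After the announcement it can obtain at most $b_i^l(h_{N_l})$. Its payoff is thus at most $J_i(x;z)\le J_i(y_i;z)$.

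Averaging $(*)$ with the weights $\rho_l$ bounds the regret by $1/e+7\delta$. Take $\delta\le\varepsilon/7$. ∎

**Corollary 1** *Over all numbers of players and all symmetry groups, the supremum of the unavoidable initial regret of weakly symmetric profiles is exactly $1/e$ for positive games, with or without common randomness. With common randomness, it is also exactly $1/e$ for long-run average payoffs in $[0,1]$ and for Borel payoffs in $[0,1]$.*

*Proof.* Combine Theorems 2 and 3. For long-run averages, modify the crowded room so that the state records each departed player's reward and pays it at every later step. The proof of Theorem 2 is unchanged. ∎

## 9 Conclusion

Zinkevich's theorem depends on discounting even for a rough approximation. In positive games, the regret of his symmetric profiles can be forced arbitrarily close to $1$ as the number of players grows. If the past may distinguish the agents and only initial incentives count, the worst case for group symmetries falls to exactly $1/e$. The same constant governs all Borel payoffs when common randomness is available. The loss in our examples comes from symmetry alone, since numbering the agents gives an exact equilibrium.

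We have not determined the optimal constants for a fixed number of players. We also do not know whether common randomness can be removed from the second part of Theorem 3.

## References

Alon, N., Gunby, B., He, X., Shmaya, E. & Solan, E. (2022). Identifying the deviator. arXiv:2203.03744.

Ashkenazi-Golan, G., Flesch, J., Predtetchinski, A. & Solan, E. (2022). Regularity of the minmax value and equilibria in multiplayer Blackwell games. arXiv:2201.05148.

Bergemann, D. & Schlag, K. (2008). Pricing without priors. *Journal of the European Economic Association*, 6:560–569.

Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences*, 38:121–126.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47.

Fey, M. (2012). Symmetric games with only asymmetric equilibria. *Games and Economic Behavior*, 75:424–427.

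Flesch, J. & Solan, E. (2022). Stochastic games with general payoff functions. arXiv:2208.12096.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3:170–174.

Laraki, R., Solan, E. & Vieille, N. (2005). Continuous-time games of timing. *Journal of Economic Theory*, 120:206–238.

Maitra, A. & Sudderth, W. (1998). Finitely additive stochastic games with Borel measurable payoffs. *International Journal of Game Theory*, 27:257–267.

Martin, D. A. (1998). The determinacy of Blackwell games. *Journal of Symbolic Logic*, 63:1565–1581.

Nash, J. F. (1951). Non-cooperative games. *Annals of Mathematics*, 54:286–295.

Neyman, A. (2026). Robust optimization in stochastic games. arXiv:2611.01151.

Reny, P. J. (1999). On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica*, 67:1029–1056.

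Solan, E. & Vieille, N. (2001). Quitting games. *Mathematics of Operations Research*, 26:265–285.

von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior*, 14:220–246.

Yin, Z. (2026). Approximate equilibria in multiplayer Blackwell games. arXiv:2612.40161.

Zinkevich, M. A. (n.d.). Generalized symmetry in stochastic games. Manuscript, Carnegie Mellon University.
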